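\documentclass[reqno,a4paper,12pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\hg}{\widehat{\gamma}_{1,K}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\begin{document}

\begin{center}
{\Large\textbf{Exact deviations and strong limit laws for the Nelson-Aalen kernel estimator of a censored tail index}}\bigskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
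\end{center}

\noindent The Nelson-Aalen kernel estimator of the tail index, computed from the $k$ largest of $n$ right censored Pareto-type observations, is known to be weakly consistent and asymptotically normal when the proportion $p$ of uncensored extremes exceeds $1/2$. We strengthen both conclusions by finding, with exact constants, the exponential order of its deviation probabilities and its almost sure envelopes. For power tails and any $0<p<1$, it is strongly consistent along a non-decreasing sequence $k$ if and only if $k/(\log\log n)^{1+1/p}\to\infty$, and its upper large deviations have speed $k^{p/(1+p)}$. For $p>1/2$, we determine exactly where the Gaussian tail exponent and the classical law of the iterated logarithm cease to hold. Deleting $\log\log n$ terms restores the condition $k/\log\log n\to\infty$ familiar from complete data.\medskip

\noindent\textbf{Keywords and phrases:} Extreme value index; Kernel estimation; Large deviations; Law of the iterated logarithm; Random censoring.\medskip

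\noindent\textbf{AMS 2020 Subject Classification:} 62G32; 62N02; 60F10; 60F15.

\section{\textbf{Introduction}}

\noindent Large insurance losses and long lifetimes are often known only to exceed a recorded value, and inference on a heavy tail has to allow for this. Let $X_1,X_2,\dots$ and $C_1,C_2,\dots$ be two independent sequences of independent and identically distributed (iid) positive random variables (rv's), with continuous cumulative distribution functions (cdf's) $F$ and $G$. The data are $Z_j:=\min(X_j,C_j)$ and $\delta_j:=\II_{\{X_j\le C_j\}}$, $1\le j\le n$. The tails $\overline F:=1-F$ and $\overline G:=1-G$ are of Pareto type: for some $\gamma_1,\gamma_2>0$ and all $x>0$,
\begin{equation}
\lim_{z\to\infty}\frac{\overline F(zx)}{\overline F(z)}=x^{-1/\gamma_1}\quad\text{and}\quad\lim_{z\to\infty}\frac{\overline G(zx)}{\overline G(z)}=x^{-1/\gamma_2}.\label{RV}
\end{equation}
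The cdf $H$ of $Z_1$ then has tail index $\gamma:=p\gamma_1$, where $p=1-q:=\gamma_2/(\gamma_1+\gamma_2)$ is the limiting proportion of uncensored extremes. We write $Z_{1:n}\le\dots\le Z_{n:n}$ for the order statistics, $\delta_{[i:n]}$ for their concomitants, and $U_H(t):=\inf\{z:H(z)\ge1-1/t\}$. Throughout, $k=k_n$ is an integer sequence with $k\to\infty$ and $k/n\to0$, and $h:=U_H(n/k)$.

Einmahl et al. (2008) estimated $\gamma_1$ by correcting the estimator of Hill (1975) for censoring. A second family of estimators integrates the log-excesses against a product-limit estimator of $F$. The Kaplan-Meier version is due to Worms and Worms (2014), and was studied further by Beirlant et al. (2019) and Bladt and Rodionov (2023). The Nelson-Aalen version is due to Meraghni et al. (2025). Kernels, in the manner of Cs\"org\H{o} et al. (1985), were brought into the former by Necir and Soltane (2021) and into the latter by Guesmia et al. (2025), whose estimator is
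\begin{equation}
\hg=\hg(n,k):=\sum_{i=1}^k\frac{\delta_{[n-i+1:n]}}{i}\,s_{i,k}\,w_K(s_{i,k})\log\frac{Z_{n-i+1:n}}{Z_{n-k:n}}.\label{est}
\end{equation}
Here $s_{i,k}:=\exp\{-\sum_{j=i}^k\delta_{[n-j+1:n]}/j\}$ is the ratio of the Nelson-Aalen tails at $Z_{n-i+1:n}$ and $Z_{n-k:n}$, and $w_K$ is the derivative of $g_K(s):=sK(s)$. Their main theorem states that $\hg$ is weakly consistent if $p>1/2$, and asymptotically normal if a second-order condition holds as well. More recently, Necir et al. (2026) obtained both properties for every $p$ for another estimator, in which the Nelson-Aalen ratio is raised to a power and the largest observations are left out.

These are weak limit theorems. They do not tell how likely a large error is, how far into the tails the normal approximation reaches, or whether the estimator converges almost surely (a.s.). For complete data, Hill's estimator is strongly consistent when $k/\log\log n\to\infty$ (Deheuvels et al., 1988), and its large deviations have speed $k$ (Cheng, 1992; see also G\"osgens et al., 2026). Under censoring, Delafosse and Guillou (2002) and Zhang et al. (2018) gave sufficient conditions for the strong consistency of other tail index estimators, and Gao and Zhao (2011) obtained moderate deviations for product-limit estimators on a fixed interval. We know of no such results for product-limit estimators of the tail index.

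We answer the three questions for $\hg$, and the answers differ from those for complete data. We ask the kernel to satisfy the following conditions.
\begin{itemize}
\item $[B1]$ $K$ is integrable on $(0,1)$, has a locally Lipschitz derivative there, and $\int_0^1K(s)ds=1$.
\item $[B2]$ For some $\beta,\kappa>0$, $w_K(s)\sim\kappa\beta s^{\beta-1}$ as $s\downarrow0$, and $s^{2-\beta}w_K'(s)$ is essentially bounded on $(0,1)$.
\end{itemize}
Values at $1$ are understood as left limits. Note that $K(s)\sim\kappa s^{\beta-1}$ at the origin. All the kernels of Guesmia et al. (2025), such as the indicator, biweight and triweight kernels, qualify with $\beta=1$ and $\kappa=K(0)$. So do the power weights $K(s)=\beta s^{\beta-1}$. Neither monotonicity nor positivity is required. The results are governed by the exponent
\[
\alpha:=p\beta .
\]

Section \ref{sec2} contains the two theorems. In Section \ref{sec3} we deduce from them necessary and sufficient conditions on the number $k$ of extremes. All proofs are gathered in Section \ref{sec4}.

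\section{\textbf{Main results}}\label{sec2}

\noindent We separate the random error from the bias by a random centring, as Bladt and Rodionov (2023) do. Set
\[
\Gamma_K(z):=\int_1^\infty g_K\Big(\frac{\overline F(zx)}{\overline F(z)}\Big)\frac{dx}{x}\quad\text{and}\quad\Delta_{n,k}:=\hg(n,k)-\Gamma_K(Z_{n-k:n}).
\]
The study of $\Delta_{n,k}$ requires only (\ref{RV}). To make the bias explicit, we use the second-order condition
\begin{equation}
\lim_{z\to\infty}\frac{\overline F(zx)/\overline F(z)-x^{-1/\gamma_1}}{A_1(z)}=x^{-1/\gamma_1}\frac{x^{\tau_1/\gamma_1}-1}{\tau_1\gamma_1},\quad x>0,\label{SO}
\end{equation}
where $\tau_1\le0$, the case $\tau_1=0$ being read by continuity, and $A_1\to0$ is eventually of constant sign with $|A_1|$ regularly varying. Let
\[
\mu_K:=\int_0^1s^{-\tau_1}K(s)ds\quad\text{and}\quad\sigma_K^2:=\gamma_1^2\int_0^1s^{1-1/p}K^2(s)ds .
\]
The last integral is finite exactly when $\alpha>1/2$. Three further constants describe the effect of the largest observations:
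\begin{gather*}
d_p:=\frac{e^{1+I_p/p}}{p},\quad\text{where }I_p:=\int_0^\infty\Big\{\log\big(q+pe^{-1/x}\big)+\frac px\II_{\{x>1\}}\Big\}dx,\\
M_\beta:=\max_{j\ge1}\ \max_{v\in\{0,1\}^j}\ \frac1j\sum_{i=1}^j\frac{\beta v_i}{i}\exp\Big\{-\beta\sum_{l=i}^j\frac{v_l}{l}\Big\},\qquad
\omega_K:=\frac{\kappa\gamma M_\beta(\alpha d_p)^\alpha}{(1+\alpha)^{1+\alpha}}.
\end{gather*}
The sum over $i$ is at most $1$, by $xe^{-x}\le1-e^{-x}$ and telescoping. Hence the maximum is attained, and inspecting $j=1,2$ gives $M_1=1/e$.

We consider events whose probability is of order $e^{-t\ell}$, where $t>0$ and $\ell=\ell_n$ satisfies
\begin{equation}
\ell\to\infty\quad\text{and}\quad\ell/k\to0.\label{ell}
\end{equation}
With $r_n:=\overline F(U_H(n/\ell))/\overline F(h)=(\ell/k)^{p+o(1)}$, we introduce the three scales
\[
a_n:=\sqrt{\ell/k},\qquad b_n:=\ell\,r_n^\beta,\qquad c_n:=r_n^\beta\log(k/\ell),
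\]
and the envelopes
\begin{align*}
Q_n^+(t)&:=\begin{cases}\max\limits_{0\le\theta\le t}\big\{\sigma_Ka_n\sqrt{2\theta}+\omega_Kb_n(t-\theta)^{1+\alpha}\big\},&\alpha>1/2,\\ \omega_Kb_nt^{1+\alpha},&\alpha\le1/2,\end{cases}\\
Q_n^-(t)&:=\begin{cases}\sigma_Ka_n\sqrt{2t},&\alpha>1/2,\\ \kappa\gamma c_n(d_pt)^\alpha,&\alpha<1/2.\end{cases}
\end{align*}
We abbreviate $Q_n^\pm(1)$ to $Q_n^\pm$. The upper envelope is used under the following condition, which is automatic in the setting of Guesmia et al. (2025).
\begin{itemize}
\item $[C]$ Either $\alpha>1/2$; or $\alpha=1/2$ and $\log k=O(\log\ell)$; or $\alpha<1/2$ and $\log k=o(\ell)$.
\end{itemize}

\begin{theorem}\label{th1}
Assume (\ref{RV}) and $[B1]$--$[B2]$, with any $0<p<1$.

\noindent(i) Let $\widehat k$ be random integers with $\widehat k/k\overset{\PP}{\to}1$. Then $\hg(n,\widehat k)\overset{\PP}{\to}\gamma_1$. If $\alpha>1/2$, then $\sqrt k\,\Delta_{n,\widehat k}\overset{\mathcal D}{\to}\mathcal N(0,\sigma_K^2)$. If moreover (\ref{SO}) holds and $\sqrt kA_1(h)=O(1)$, then $\sqrt k\{\hg(n,\widehat k)-\gamma_1-\mu_KA_1(h)\}$ has the same limit.

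\noindent(ii) Under (\ref{ell}) and $[C]$, for every $t>0$,
\[
\ell^{-1}\log\PP\big(\Delta_{n,k}>Q_n^+(t)\big)\to-t .
\]
(iii) Under (\ref{ell}), if $\alpha\ne1/2$, then for every $t>0$,
\[
\ell^{-1}\log\PP\big(\Delta_{n,k}<-Q_n^-(t)\big)\to-t .
\]
\end{theorem}

\begin{theorem}\label{th2}
Assume (\ref{RV}) and $[B1]$--$[B2]$, and take $\ell=\log\log n$. Suppose that
\begin{equation}
k_n/\log\log n\to\infty,\quad\text{and}\quad k_{n'}/k_n\to1\text{ whenever }n\to\infty,\ n'/n\to1.\label{reg}
\end{equation}
Then, almost surely,
\[
\limsup_{n\to\infty}\frac{\Delta_{n,k}}{Q_n^+}=1\ \text{ under }[C],\qquad\liminf_{n\to\infty}\frac{\Delta_{n,k}}{Q_n^-}=-1\ \text{ if }\alpha\neq1/2 .
\]
If $\alpha<1/2$ and $\log\log n=o(\log k)$, then also $\limsup|\Delta_{n,k}|/Q_n^-=1$ a.s.
\end{theorem}

\begin{remark}\label{rembias}
If (\ref{SO}) holds and $A_1(h)=O(Q_n^\pm)$, then $\Delta_{n,k}$ may be replaced by $\hg-\gamma_1-\mu_KA_1(h)$ in each statement involving $Q_n^\pm$. No second-order condition is imposed on $G$, and $\PP(\delta_1=1\mid Z_1=z)$ need not converge as $z\to\infty$.
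\end{remark}

\begin{remark}
Theorem 2.1 of Guesmia et al. (2025) is contained in the case $\beta=1$, $p>1/2$, $\widehat k=k$ of part (i). That part is a by-product of our proof. The idea of recovering normality for $p\le1/2$ by damping the weights goes back to Beirlant et al. (2019) and Necir et al. (2026). Our contribution lies in parts (ii) and (iii), Theorem \ref{th2} and their corollaries.
\end{remark}

\begin{remark}
The scale $b_n$ is created by censoring. At a cost $e^{-O(\ell)}$ in probability, nearly all of the $\ell$ largest observations are censored, so that a weight of order $(\ell/k)^\alpha$ is passed on to the maximum. At a similar cost, the maximum is uncensored and its log-excess is of order $\ell$. The envelope $Q_n^+(t)$ shares the total cost $t\ell$ between this mechanism and a Gaussian fluctuation.
\end{remark}

\begin{remark}
We do not determine the exact lower envelope for $\alpha=1/2$, nor the exact upper one when $[C]$ fails. Neither is needed in the next section.
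\end{remark}

\section{\textbf{Admissible sample fractions}}\label{sec3}

\noindent The bias limits $k$ from above. The preceding theorems show that censoring also limits it from below. To express this in powers of $k$, we assume in some statements that, for positive constants $C_F$ and $C_G$,
\begin{equation}
\overline F(z)\sim C_Fz^{-1/\gamma_1}\quad\text{and}\quad\overline G(z)\sim C_Gz^{-1/\gamma_2},\quad\text{as }z\to\infty.\label{power}
\end{equation}
This covers Hall's model, hence the Burr and Fr\'echet distributions, and it gives $r_n\sim(\ell/k)^p$. Conditions (\ref{RV}) and $[B1]$--$[B2]$ remain in force. For $\alpha>1/2$, put
\[
\alpha^*:=\frac{2\alpha+1}{2\alpha-1}\quad\text{and}\quad c^*:=\left\{\frac{\omega_K(2\alpha)^\alpha(2+2\alpha)^{1+\alpha}}{\sqrt2\,\sigma_K(1+2\alpha)^{1+2\alpha}}\right\}^{2/(2\alpha-1)}.
\]

\begin{corollary}\label{cor1}
Assume (\ref{power}).

\noindent(i) For every $0<p<1$ and $x>0$,
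\[
\log\PP(\hg>\gamma_1+x)\sim-(x/\omega_K)^{1/(1+\alpha)}k^{\alpha/(1+\alpha)} .
\]
(ii) Let $\alpha>1/2$, $x_n\to\infty$ and $x_n=o(\sqrt k)$. Then $\log\PP(\sqrt k\Delta_{n,k}<-\sigma_Kx_n)\sim-x_n^2/2$, whereas
\[
\log\PP(\sqrt k\Delta_{n,k}>\sigma_Kx_n)\sim-x_n^2/2\iff\liminf_{n\to\infty}k\,(x_n^2/2)^{-\alpha^*}\ge c^* .
\]
(iii) Let $\alpha>1/2$, assume (\ref{reg}), and let $k/(\log\log n)^{\alpha^*}\to c\in[0,\infty]$. Then a.s.
\[
\limsup_{n\to\infty}\sqrt{\frac{k}{2\log\log n}}\,\Delta_{n,k}=\max_{0\le s\le1}\Big\{\sigma_Ks+\frac{\omega_K}{\sqrt2}\,c^{1/2-\alpha}(1-s^2)^{1+\alpha}\Big\},
\]
read as $\infty$ for $c=0$. This equals $\sigma_K$ if and only if $c\ge c^*$. The limit inferior is $-\sigma_K$ for every $c$.
\end{corollary}

\begin{corollary}\label{cor2}
Let $0<p<1$ and $\ell=\log\log n$.

\noindent(i) If $b_n\to0$, then for any $\overline k_n\ge k_n$ with $\overline k_n=o(n)$,
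\[
\max_{k_n\le k'\le\overline k_n}|\hg(n,k')-\gamma_1|\to0\quad\text{a.s.}
\]
(ii) If (\ref{power}) holds and $k_n$ is non-decreasing, then
\[
\hg\to\gamma_1\text{ a.s.}\iff k_n/(\log\log n)^{1+1/\alpha}\to\infty .
\]
\end{corollary}

\noindent Part (i) of Corollary \ref{cor2} applies to any data-driven choice between $k_n$ and $\overline k_n$. Table \ref{tab} lists the critical exponents for $\beta=1$.

\begin{table}[h]\centering
\begin{tabular}{l|cccc}
$p$&$0.3$&$0.6$&$0.75$&$0.9$\\\hline
power of $k$ in the large deviation speed&$3/13$&$3/8$&$3/7$&$9/19$\\
power of $\log\log n$ for strong consistency&$13/3$&$8/3$&$7/3$&$19/9$\\
power of $\log\log n$ for the iterated logarithm&--&$11$&$5$&$7/2$\\\hline
\end{tabular}\medskip
\caption{Critical exponents for kernels with $\beta=1$.}\label{tab}
\end{table}

\noindent These restrictions disappear after a light truncation of the kind used by Necir et al. (2026). Let $\widetilde\gamma_{1,K}$ be the sum (\ref{est}) restricted to $i\ge\log\log n$.

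\begin{corollary}\label{cor3}
For every $0<p<1$, the conclusion of Corollary \ref{cor2}(i) holds for $\widetilde\gamma_{1,K}$ as soon as $k_n/\log\log n\to\infty$. If $\alpha>1/2$ and (\ref{reg}) holds, then
\[
\limsup_{n\to\infty}\ \pm\sqrt{\frac{k}{2\log\log n}}\,\big\{\widetilde\gamma_{1,K}-\Gamma_K(Z_{n-k:n})\big\}=\sigma_K\quad\text{a.s.}
\]
\end{corollary}

\section{\textbf{Proofs}}\label{sec4}

\noindent We cut the sample at a level exceeded by slightly more than $\ell$ observations. Below it the estimator is linearized (Lemmas \ref{lem1} and \ref{lem2}). Above it we compute deviation rates by a change of measure (Lemmas \ref{lem3} and \ref{lem4}). Proposition \ref{prop} joins the two parts, uniformly over neighbouring values of $n$ and $k$.

\subsection{Notation and tools}

Until the end of Subsection \ref{subrep}, $(n,k,\ell)$ runs through an arbitrary sequence of triples satisfying $k/n\to0$ and (\ref{ell}), and $\rho:=\ell/k$. The letters $c,C$ denote positive constants, and inequalities are meant for large $n$.

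An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $o(e^{-x\ell})$ for every $x$. We write $R_n=o_\ell(s_n)$ if $|R_n|\le\epsilon s_n$ w.o.p. for each $\epsilon>0$. We write $R_n=O_\ell(s_n)$ if $\limsup\ell^{-1}\log\PP(|R_n|>xs_n)\to-\infty$ as $x\to\infty$. Thus $o(1)O_\ell(s_n)=o_\ell(s_n)$.

Non-negative rv's $\chi=\chi_n$ have a \emph{unit tail} if $\ell^{-1}\log\PP(\chi>x)\to-x$ for all $x>0$. By monotonicity, the convergence is then locally uniform. If $\chi$ and $\chi'$ are independent with unit tails, so is their sum, as one sees by placing $\chi$ on a finite grid.

We use two exponential inequalities. First, a martingale $\cM$ starting at $0$, with jumps bounded by $b$ and predictable variation bounded by $V$, satisfies
\begin{equation}
\PP(\sup|\cM|>x)\le2\exp\{-c\min(x^2/V,x/b)\};\label{freed}
\end{equation}
see Shorack and Wellner (1986, Appendix B). Second, let $\mathcal X_1,\dots,\mathcal X_j$ be iid centred c\`adl\`ag martingales on a compact interval, whose terminal values are bounded by $b$ and have variance at most $V/j$. Then
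\begin{equation}
\PP\Big(\max_{i\le j}\sup_u|\mathcal X_1(u)+\dots+\mathcal X_i(u)|>x\Big)\le8\exp\{-c\min(x^2/V,x/b)\}.\label{bern}
\end{equation}
This follows from the usual two-parameter argument. The sequence $\sup_u\exp\{\theta\sum_{l\le i}\mathcal X_l(u)\}$ is a submartingale in $i$. By Doob's $L^2$ inequality in $u$, the mean of its last term is at most four times the Laplace transform of the terminal sum. Doob's inequality in $i$ and Bernstein's bound on that transform give (\ref{bern}).\medskip

\noindent\textbf{The kernel and the bias.} For $x\ge0$, let $\Psi(x):=g_K(e^{-x})$ and $\psi(x):=-\Psi'(x)=e^{-x}w_K(e^{-x})$. By $[B1]$--$[B2]$,
\begin{equation}
|\Psi(x)|+|\psi(x)|+|\psi'(x)|\le Ce^{-\beta x},\qquad\psi(x)\sim\beta\Psi(x)\sim\kappa\beta e^{-\beta x}\quad(x\to\infty).\label{psi}
\end{equation}
Potter's bounds and dominated convergence give $\Gamma_K(z)\to\gamma_1\int_0^1K=\gamma_1$. Under (\ref{SO}), for any $\epsilon>0$, large $z$ and $x\ge1$, we have $|\log\{x^{1/\gamma_1}\overline F(zx)/\overline F(z)\}|\le C|A_1(z)|x^\epsilon$ (de Haan and Ferreira, 2006, Theorem B.2.18). The mean value theorem, dominated convergence and an integration by parts then yield
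\begin{equation}
\frac{\Gamma_K(z)-\gamma_1}{A_1(z)}\to\int_0^1w_K(s)\frac{s^{-\tau_1}-1}{\tau_1}ds=\mu_K.\label{bias}
\end{equation}

\noindent\textbf{A change of scale.} Let $T_i:=\log\{k/(n\overline H(Z_i))\}$ for all $i\ge1$. For $u\ge-1$, set
\[
y(u):=n\PP(T_1>u)=ke^{-u},\qquad z(u):=U_H(ne^u/k),\qquad\Lambda(u):=\log\frac{\overline F(h)}{\overline F(z(u))}.
\]
Let $\nu$ be the measure with $\nu[u,v)=\log\{z(v)/z(u)\}$. It is the image of $dx/x$ under $x\mapsto\log\{k/(n\overline H(x))\}$, and $Z_i=z(T_i)$ a.s. on $\{T_i\ge-1\}$.

Since $\overline H=\overline F\,\overline G$, both $\Lambda(u)$ and $u-\Lambda(u)$ are non-decreasing. So $\Lambda$ has a density $\pi$ with values in $[0,1]$. From $\PP(Z_1\in dx,\delta_1=1)=\overline H\,dF/\overline F$ we get $\pi(u)=\PP(\delta_1=1\mid T_1=u)$. Consequently the processes
\[
\cM_i(u):=\delta_i\II_{\{-1<T_i\le u\}}-\int_{-1}^u\II_{\{T_i\ge v\}}d\Lambda(v)
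\]
are iid martingales, and the last integral is the predictable variation of $\cM_i$.

The functions $\overline F\circ U_H$ and $U_H$ vary regularly with indices $-p$ and $\gamma$. The uniform convergence theorem, applied in steps of length at most one, provides $\varepsilon_n\to0$ such that
\begin{equation}
|\Lambda(u+s)-\Lambda(u)-ps|+|\nu[u,u+s)-\gamma s|\le\varepsilon_n(1+s),\quad u\ge-1,\ s\ge0.\label{hom}
\end{equation}
We enlarge $\varepsilon_n$ so that it also bounds $1/\ell$, $1/\log(1/\rho)$, and the relative errors of the equivalences in (\ref{psi}) on $x\ge(p/2)\log(1/\rho)$. Put
\[
D:=\log(1/\varepsilon_n),\qquad m:=D\ell,\qquad u_1:=\tfrac14\log(1/\rho),\qquad u_2:=\log(k/m).
\]
Then $D\to\infty$, $D^x\varepsilon_n\to0$ for every $x$, $m\le\ell\log\ell$ and $u_2\sim\log(1/\rho)$. By (\ref{hom}),
\begin{equation}
e^{-\beta\Lambda(u_2)}\sim r_n^\beta D^\alpha,\qquad r_n^\beta D^x=o(c_n),\qquad c_nD^x=\rho^{\alpha+o(1)}\quad\text{for every fixed }x.\label{scales}
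\end{equation}

\subsection{The observations below $u_2$}

For a sample size $n'$, let $Y_{n'}(u):=\sum_{i\le n'}\II_{\{T_i\ge u\}}$ and
\[
\widehat\Lambda_{n'}(u):=\Lambda(-1)+\sum_{i\le n'}\frac{\delta_i\II_{\{-1<T_i\le u\}}}{Y_{n'}(T_i)},\qquad L_{n'}(u):=\sum_{i\le n'}\int_{(-1,u]}\frac{d\cM_i}{y}.
\]
Fix $\vartheta\in(1/4,1/2)$ and set $\eta(u):=(\ell/y(u))^\vartheta$, which is at most $D^{-\vartheta}$ on $[-1,u_2]$. The points $u_2-1,u_2-2,\dots$ divide $[-1,u_2]$ into intervals which we call cells.

\begin{lemma}\label{lem1}
W.o.p., for all $n/2\le n'\le2n$ and all $u\in[-1,u_2]$,
\[
\Big|\frac{Y_{n'}(u)}{y(u)}-\frac{n'}n\Big|\le\eta(u),\quad|L_{n'}(u)|\le C\eta(u),\quad\Big|\widehat\Lambda_{n'}(u)-\Lambda(u)-\frac n{n'}L_{n'}(u)\Big|\le C\eta^2(u).
\]
\end{lemma}

\begin{proof}
Consider a cell with left endpoint $v$. On it, $\II_{\{T_i>u\}}/y(u)-1/n$ and $\int_{(v,u]}d\cM_i/y$ are centred martingales, bounded by $C/y(v)$, with variances at most $C/(ny(v))$. By (\ref{bern}), outside an event of probability at most $16\exp\{-cy(v)\eta^2(v)\}$,
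\begin{equation}
|Y_{n'}(u)/y(u)-n'/n|\le\eta(v)\quad\text{and}\quad|L_{n'}(u)-L_{n'}(v)|\le\eta(v)\label{cell}
\end{equation}
throughout the cell and for all $n'\le2n$.

Assume (\ref{cell}) and let $j:=Y_{n'}(v)\le3y(v)$. The increment over $(v,u]$ of $\widehat\Lambda_{n'}-\Lambda-(n/n')L_{n'}$ equals
\[
\int_{(v,u]}\Big\{\frac1{Y_{n'}(s)}-\frac{e^{s-v}}{j}\Big\}\sum_{i\le n'}d\cM_i(s)+\Big\{\frac{y(v)}j-\frac n{n'}\Big\}\{L_{n'}(u)-L_{n'}(v)\}.
\]
The second term is $O(\eta^2(v))$. In the first, the integrand is bounded by $C_0\eta(v)/y(v)$ for a constant $C_0$. This first term depends only on the first $j$ pairs $(T_i,\delta_i)$ of the infinite sequence that satisfy $T_i\ge v$, and these pairs are iid.

Now fix $j$, and replace the integrand by $0$ wherever its modulus exceeds $C_0\eta(v)/y(v)$. We obtain a martingale to which (\ref{freed}) applies with $b=C_0\eta(v)/y(v)$ and $V=3C_0^2\eta^2(v)/y(v)$. Its modulus exceeds $\eta^2(v)$ with probability at most $2\exp\{-cy(v)\eta^2(v)\}$.

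Summing over $j\le3y(v)$ and over the cells bounds the total exceptional probability by
\[
C\sum_{i\ge0}\ell De^i\exp\{-c\ell(De^i)^{1-2\vartheta}\},
\]
which is $o(e^{-x\ell})$ for every $x$. Since $\eta$ grows geometrically, adding the increments over the cells proves the lemma.
\end{proof}

For $\alpha\le1/2$ we set $S_n:=0$. For $\alpha>1/2$ we define
\begin{align*}
\cL(n',v)&:=-\frac n{n'}\int_{[v,u_2)}\psi(\Lambda(u)-\Lambda(v))\{L_{n'}(u)-L_{n'}(v)\}\,\nu(du),\\
S_n&:=-\int_{[0,u_1)}\psi(\Lambda(u))\{L_n(u)-L_n(0)\}\,\nu(du).
\end{align*}

\begin{lemma}\label{lem2}
Let $\alpha>1/2$.

\noindent(a) $S_n$ is a sum of $n$ centred iid terms, and any fixed $o(n)$ of them add up to $o_\ell(a_n)$. Moreover $\sqrt kS_n\overset{\mathcal D}{\to}\mathcal N(0,\sigma_K^2)$, and $\max(\pm S_n,0)^2/(2\sigma_K^2a_n^2)$ have unit tails.

\noindent(b) If $\iota_n\to0$, the supremum of $|\cL(n',v)-S_n|$ over $|n'/n-1|\le\iota_n$ and $|v|\le\iota_n$ is both $o_\ell(a_n)$ and $o_\PP(k^{-1/2})$.
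\end{lemma}

\begin{proof}
(a) By Fubini's theorem, $S_n=-\sum_{i\le n}\int_{(0,u_1)}f_n\,d\cM_i/y$, where $f_n(v):=\int_{[v,u_1)}\psi(\Lambda)d\nu$. By (\ref{psi}) and (\ref{hom}), $f_n(v)\to\gamma_1\Psi(pv)$ locally uniformly, and $|f_n(v)|\le Ce^{-\alpha'v}$ for some $\alpha'>1/2$. Since $d\Lambda\le dv$ and $\Lambda(v)\to pv$,
\[
k\operatorname{Var}S_n=\int_0^{u_1}f_n^2(v)e^vd\Lambda(v)\to\gamma_1^2\int_0^\infty\Psi^2(pv)e^vp\,dv=\sigma_K^2 .
\]
Each term of $S_n$ is bounded by $Ce^{u_1}/k=C\rho^{1/4}/\sqrt{k\ell}$. The claim on $o(n)$ terms thus follows from (\ref{bern}), and the normal limit from Lindeberg's theorem. The same bound gives $\ell^{-1}\log\EE\exp(x\sqrt{k\ell}S_n)\to x^2\sigma_K^2/2$ for all real $x$. The unit tails follow from the G\"artner-Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6).

(b) Let $\|f\|:=\sup_{-1\le u\le u_2}|f(u)|e^{-u/2}/(2+u)$ and $s\in\{1,\ell\}$. Take a block of at most $\epsilon n$ consecutive indices. Apply (\ref{bern}) to the corresponding terms of $L$ on $[-1,\min(j,u_2)]$, for each integer $0\le j\le u_2+1$, with $b=Ce^j/k$ and $V=C\epsilon e^j/k$. Since $ke^{-j}\ge D\ell/e$, the probability that some partial sum has norm above $x\sqrt{s/k}$ is at most
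\[
\sum_{j\ge0}8\exp\{-cs(1+j)\min(x^2/\epsilon,x\sqrt D)\}.
\]
With $s=\ell$, the choices $\epsilon=1$ and $\epsilon=\iota_n$ give $\|L_n\|=O_\ell(a_n)$ and $\max_{n'}\|L_{n'}-L_n\|=o_\ell(a_n)$. Also, (\ref{bern}) on $[-\iota_n,\iota_n]$, with $b=C/k$ and $V=C\iota_n/k$, gives $\sup_{|v|\le\iota_n}|L_n(v)-L_n(0)|=o_\ell(a_n)$. With $s=1$ we obtain the same three statements with $O_\PP(k^{-1/2})$ and $o_\PP(k^{-1/2})$.

As $\alpha>1/2$, the integral of $e^{-\beta\Lambda(u)}(2+u)e^{u/2}$ against $\nu$ is bounded on $[-1,\infty)$. It tends to zero on $[u_1,\infty)$ and on $[-\iota_n,\iota_n]$. Furthermore $|\psi(\Lambda(u)-\Lambda(v))-\psi(\Lambda(u))|\le C\iota_ne^{-\beta\Lambda(u)}$ for $u\ge\iota_n$. Therefore
\[
|\cL(n',v)-S_n|\le C\|L_{n'}-L_n\|+C|L_n(v)-L_n(0)|+o(1)\|L_n\|,
\]
which proves (b).
\end{proof}

\subsection{The observations above $u_2$}

The pairs $(T_i-u_2,\delta_i)$ with $T_i\ge u_2$, listed in order of arrival, are iid. They are independent of the $\sigma$-field $\mathcal F$ generated by $\min(T_i,u_2)$ and $\delta_i\II_{\{T_i<u_2\}}$, $i\ge1$. Note that $S_n$ and all the counts $Y_{n'}(u_2)$ are $\mathcal F$-measurable.

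In this subsection, $N\sim m$ is a deterministic integer. Order the first $N$ excesses as $\xi_1>\dots>\xi_N>\xi_{N+1}:=0$, and let $\delta_i^*$ be their indicators. By R\'enyi's representation, the rv's $E_j:=j(\xi_j-\xi_{j+1})$ are iid standard exponential. Given these, the $\delta_i^*$ are independent Bernoulli rv's with means $\pi^*(\xi_i)$, where $\pi^*:=\pi(u_2+\cdot)$. Define
\[
\Sigma_j:=\sum_{i=j}^N\frac{\delta_i^*}i,\qquad\chi_j:=\frac{De^{-\Sigma_j/p}}{d_p},\qquad w_i:=\frac{\beta\delta_i^*}ie^{-\beta\Sigma_i},\qquad W_N:=\sum_{i=1}^Nw_i\xi_i,
\]
and
\[
\cU_N:=\kappa\gamma D^\alpha W_N/\ell,\qquad\cV_N:=\kappa\gamma D^\alpha\Big(1-\sum_{i=1}^Nw_i\Big).
\]
We have $\sum w_i\le1$ and $D^\alpha e^{-\beta\Sigma_j}=(d_p\chi_j)^\alpha$. Also, $\chi_j$ is independent of $E_1,\dots,E_{j-1}$.

\begin{lemma}\label{lem3}
If $1\le J=o(\ell)$, then $\chi_J$ has a unit tail.
\end{lemma}

\begin{proof}
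Fix $s>0$ and let $\zeta:=s\ell/p$. Put $f_i:=e^{-\zeta/i}$ for $i\ge J$ and $f_i:=1$ for $i<J$, and
\[
\bar f_i:=q+pf_i,\qquad\phi_i:=\frac{i(1-f_i)}{\bar f_i},\qquad\Pi:=\frac{e^{-\zeta\Sigma_J}}{\prod_{i\le N}\bar f_i}\le q^{-N}.
\]
We first show that $\EE\Pi=e^{o(\ell)}$.

View the excesses as a death process. When $i$ individuals remain, uncensored and censored deaths occur at rates $i\pi^*$ and $i(1-\pi^*)$. Change these rates to $i\pi^*f_i/\bar f_i$ and $i(1-\pi^*)/\bar f_i$. Their sum is $i-(\pi^*-p)\phi_i\ge if_i>0$, so all deaths still occur in finite time. The new law has density $\Pi e^B$ with respect to the old one, where, with $\phi_0:=0$,
\[
B:=\sum_{i=1}^N\phi_i\int_{\xi_{i+1}}^{\xi_i}(\pi^*-p)=\sum_{i=1}^N(\phi_i-\phi_{i-1})\int_0^{\xi_i}(\pi^*-p).
\]
Hence $\EE[\Pi e^B]=1$.

The function $x(1-e^{-1/x})/(q+pe^{-1/x})$ is Lipschitz on $(0,\infty)$, so $|\phi_i-\phi_{i-1}|\le C$ for $i\ne J$. For $i=J$ we use $\phi_J\le J/q$ and $J(1+\xi_J)\le\sum_i(1+\xi_i)$. Then (\ref{hom}) gives $|B|\le C\varepsilon_n\sum_i(1+\xi_i)$. Let $\mathcal E:=\{\sum\xi_i\le xN\}$. Since $\EE\exp(\sum\xi_i/2)=2^N$, a large constant $x$ ensures that
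\[
\EE[\Pi e^{|B|};\mathcal E^c]\le(2e/q)^Ne^{-xN/4}\le1/2 .
\]
Thus $1/2\le\EE[\Pi e^B;\mathcal E]\le1$ and $\EE[\Pi;\mathcal E^c]\le1/2$. On $\mathcal E$ we have $|B|\le C\varepsilon_nD\ell=o(\ell)$. This proves that $\EE\Pi=e^{o(\ell)}$.

Next, $\log(q+pe^{-1/x})$ is bounded and monotone, so
\[
\sum_{i\le N}\log\bar f_i=\zeta\int_0^{N/\zeta}\log(q+pe^{-1/x})dx+O(J)=\zeta\{I_p-p\log(pD/s)\}+o(\ell).
\]
As $\chi_J^{s\ell}=(D/d_p)^{s\ell}e^{-\zeta\Sigma_J}$, the definition of $d_p$ yields
\[
\ell^{-1}\log\EE\chi_J^{s\ell}\to s\log s-s,\quad s>0 .
\]
Markov's inequality with $s=x$ gives $\PP(\chi_J>x)\le e^{-(x+o(1))\ell}$. Conversely, let $s>x$. Under the law tilted by $\chi_J^{s\ell}$, the last display at points near $s$ and Markov's inequality show that $\chi_J\to s$ in probability. Undoing the tilt gives $\PP(\chi_J>x)\ge e^{-(s+o(1))\ell}$, and we let $s\downarrow x$.
\end{proof}

\begin{lemma}\label{lem4}
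Let $J:=\lceil\ell/D\rceil$.

\noindent(a) $\xi_J\le D^2$ w.o.p., and $\EE W_N\le C$.

\noindent(b) $(\cU_N/\omega_K)^{1/(1+\alpha)}$ has a unit tail.

\noindent(c) For $t>0$, the event $\{\cV_N>\kappa\gamma(d_pt)^\alpha\}$ has probability $e^{-(t+o(1))\ell}$, and so has its intersection with $\{W_N\le D^2\}$.
\end{lemma}

\begin{proof}
(a) We have $\PP(\xi_J>D^2)\le2^Ne^{-JD^2}\le e^{-cD\ell}$. By telescoping, $W_N\le\int_0^\infty\Xi(x)dx$, where
\[
\Xi(x):=\II_{\{\xi_1>x\}}\exp\Big\{-\beta\sum_{i:\,\xi_i\le x}\delta_i^*/i\Big\}.
\]
This process never increases. When $i\ge1$ individuals remain, it is multiplied by at most $e^{-\beta/i}$ at rate $i\pi^*$. Since $i(1-e^{-\beta/i})\ge1-e^{-\beta}$, we get $\EE\Xi(x)\le\exp\{-(1-e^{-\beta})\int_0^x\pi^*\}\le Ce^{-cx}$.

(b) Write
\begin{equation}
W_N=\sum_{j=1}^NE_j\cdot\frac1j\sum_{i\le j}w_i,\qquad\text{where}\quad\frac1j\sum_{i\le j}w_i\le M_\beta e^{-\beta\Sigma_{j+1}}.\label{WN}
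\end{equation}
The terms $j\ge J$ add up to at most $\xi_J$. Let $\chi':=\ell^{-1}\sum_{j<J}E_j$. It is independent of $\chi_J$, and it has a unit tail because $J=o(\ell)$. Using (a) and $x^\alpha x'\le\alpha^\alpha(1+\alpha)^{-1-\alpha}(x+x')^{1+\alpha}$, we have w.o.p.
\[
\cU_N\le o(1)+\kappa\gamma M_\beta(d_p\chi_J)^\alpha\chi'\le o(1)+\omega_K(\chi_J+\chi')^{1+\alpha}.
\]
Lemma \ref{lem3} now gives the upper bound.

For the lower bound, let $j$ and $v\in\{0,1\}^j$ attain $M_\beta$. By (\ref{WN}), $\cU_N>\omega_Kt^{1+\alpha}$ when the three events
\[
\chi_{j+1}>\frac{\alpha t}{1+\alpha},\qquad E_j>\frac{t\ell}{1+\alpha},\qquad(\delta_1^*,\dots,\delta_j^*)=v
\]
occur. The first two have joint probability $e^{-(t+o(1))\ell}$. Condition on the second one and on the $N-j$ lowest pairs. The top $j$ pairs are then an ordered iid sample from the law of $(T_1,\delta_1)$ given $T_1>u$, for some $u\ge u_2$. By (\ref{hom}), uniformly in $u$ and $x\ge0$,
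\begin{equation}
\PP(T_1-u>x,\ \delta_1=1\mid T_1>u)=\int_x^\infty e^{-s}\pi(u+s)ds=pe^{-x}+O(\varepsilon_n).\label{weak}
\end{equation}
So the conditional law of $(T_1-u,\delta_1)$ converges weakly to the product of an exponential law and a Bernoulli law with mean $p$. The conditional probability of the third event therefore tends, uniformly in $u$, to $\prod p^{v_i}q^{1-v_i}>0$.

(c) Since $0\le e^{-\beta\Sigma_{i+1}}-e^{-\beta\Sigma_i}-w_i\le C/i^2$, we have
\[
0\le1-\sum_{i\ge J}w_i-e^{-\beta\Sigma_J}\le C/J .
\]
Hence $\cV_N\le\kappa\gamma(d_p\chi_J)^\alpha+o(1)$, and Lemma \ref{lem3} gives the upper bound. If $\delta_1^*=\dots=\delta^*_{J-1}=0$, then $\cV_N\ge\kappa\gamma(d_p\chi_J)^\alpha$ and $W_N\le\xi_J$. By (\ref{weak}), this event has conditional probability at least $(q/2)^J=e^{-o(\ell)}$ given the other pairs. Lemma \ref{lem3} and (a) give the lower bound.
\end{proof}

\subsection{A uniform representation}\label{subrep}

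Let $\iota_n\to0$ and define the sets of integers
\[
\cB_n:=\{(n',k'):|n'/n-1|+|k'/k-1|\le\iota_n\},\qquad\cI_n:=\{N:|N/m-1|\le\iota_n+D^{-\vartheta}\}.
\]
The sequence $N\sim m$ in Lemma \ref{lem4} was arbitrary, so that lemma holds uniformly over $\cI_n$. As $\cI_n$ has $e^{o(\ell)}$ elements, the upper bounds on probabilities extend to the maxima of $\xi_J$, $\cU_N$ and $\cV_N$ over $\cI_n$. In particular, the last two maxima are $O_\ell(1)$.

\begin{proposition}\label{prop}
W.o.p. and uniformly over $\cB_n$, we have $Z_{n'-k':n'}/h=1+o(1)$, $N:=Y_{n'}(u_2)\in\cI_n$, and
\begin{equation}
\Delta_{n',k'}=S_n+(1+o(1))\,b_n\,\cU_N-(1+o(1))\,c_n\cV_N+R_{n',k'},\label{rep}
\end{equation}
where the $o(1)$ terms are bounded by deterministic null sequences. The maximum $R_n$ of $|R_{n',k'}|$ over $\cB_n$ satisfies the following.
\begin{itemize}
\item If $\alpha>1/2$, then $R_n=o_\ell(a_n)$. When $\ell=\log k$, also $R_n=o_\PP(k^{-1/2})$.
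\item If $\alpha=1/2$, then $R_n=o_\ell(\rho^{1/2-\epsilon})$ for any $\epsilon>0$ fixed in advance.
\item If $\alpha<1/2$, then $R_n=o_\ell(c_n)$.
\end{itemize}
\end{proposition}

\begin{proof}
We work on the event of Lemma \ref{lem1}. Let $u_0$ be the $(k'+1)$-th largest of $T_1,\dots,T_{n'}$. The first bound of that lemma gives $N\in\cI_n$ and $u_0=o(1)$, whence $z(u_0)/h\to1$. For $u\ge u_0$, put
\[
A(u):=\Lambda(u)-\Lambda(u_0)\quad\text{and}\quad\hA(u):=\widehat\Lambda_{n'}(u)-\widehat\Lambda_{n'}(u_0).
\]
Both are non-negative and equal to $\Lambda(u)+o(1)$ on $[u_0,u_2]$. By definition,
\[
\hg(n',k')=\int_{(u_0,\infty)}\psi(\hA(u))\,\nu[u_0,u)\,d\hA(u),\qquad\Gamma_K(Z_{n'-k':n'})=\int_{[u_0,\infty)}\Psi(A)\,d\nu .
\]
For $s>0$, let $\Phi(s):=\sum_ve^{-\beta\Lambda(v)}(\ell/y(v))^s$, the sum running over the left endpoints of the cells. By (\ref{hom}),
\begin{equation}
\Phi(s)\le\rho^{\min(\alpha,s)-o(1)},\qquad\text{and}\quad\Phi(s)\le Ce^{-\beta\Lambda(u_2)}\ \text{ if }s>\alpha.\label{Phi}
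\end{equation}

On $(u_0,u_2]$ we replace each jump $\psi(\hA(u))d\hA(u)$ by $\Psi(\hA(u-))-\Psi(\hA(u))$. A cell contains at most $3y(v)$ jumps, each of size at most $C/y(v)$. By (\ref{psi}), the total error is $O(u_2\Phi(1)/\ell)$. Fubini's theorem then shows that $(u_0,u_2]$ contributes
\begin{equation}
\int_{[u_0,u_2)}\Psi(\hA)\,d\nu-\Psi(\hA(u_2))\,\nu[u_0,u_2)+O(u_2\Phi(1)/\ell)\label{low}
\end{equation}
to $\hg(n',k')$.

At the point $u=u_2+\xi_i$ we have $\hA(u)=\hA(u_2)+\Sigma_i$. By the choice of $\varepsilon_n$,
\[
\psi(\hA(u))\frac{\delta_i^*}{i}=\kappa e^{-\beta\hA(u_2)}w_i(1+O(\varepsilon_n)),\qquad\nu[u_0,u)=\nu[u_0,u_2)+\gamma\xi_i+O(\varepsilon_n(1+\xi_i)).
\]
So the contribution of $(u_2,\infty)$, added to the second term of (\ref{low}), equals
\[
\kappa e^{-\beta\hA(u_2)}\Big\{(\gamma+o(1))W_N-\nu[u_0,u_2)\Big(1-\sum w_i\Big)+O(\varepsilon_nu_2)\Big\}.
\]
Since $\nu[u_0,u_2)\sim\gamma\log(1/\rho)$, (\ref{scales}) turns this into the two middle terms of (\ref{rep}), plus $o(c_n)$. The part of $\Gamma_K$ coming from $[u_2,\infty)$ is $O(e^{-\beta\Lambda(u_2)})=o(c_n)$. Hence
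\[
R_{n',k'}=I-S_n+O(u_2\Phi(1)/\ell)+o(c_n),\qquad I:=\int_{[u_0,u_2)}\{\Psi(\hA)-\Psi(A)\}\,d\nu .
\]
Taylor's formula, (\ref{psi}) and Lemma \ref{lem1} give $|I|\le C\Phi(\vartheta)$ and, for $\alpha>1/2$, $|I-\cL(n',u_0)|\le C\Phi(2\vartheta)$.

If $\alpha>1/2$, it follows that $|R_{n',k'}|\le|\cL(n',u_0)-S_n|+\rho^{\min(\alpha,2\vartheta)-o(1)}$, and Lemma \ref{lem2}(b) applies. If $\alpha=1/2$, choose $\vartheta>1/2-\epsilon$ and use the first bound in (\ref{Phi}). If $\alpha<1/2$, choose $\vartheta>\alpha$ and use the second bound in (\ref{Phi}), together with (\ref{scales}) and $D^\alpha/\ell\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

(i) Take $\ell=\log k$, and choose $\iota_n\to0$ such that $\PP((n,\widehat k)\in\cB_n)\to1$. The count $N=Y_n(u_2)$ is $\mathcal F$-measurable, so $W_N=O_\PP(1)$ by Lemma \ref{lem4}(a). Also $0\le\cV_N\le\kappa\gamma D^\alpha$. By (\ref{scales}), the two middle terms of (\ref{rep}) are $O_\PP(k^{-\alpha+o(1)})$. The assertions now follow from Proposition \ref{prop}, Lemma \ref{lem2}(a), the limit $\Gamma_K(z)\to\gamma_1$ and (\ref{bias}).\medskip

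\noindent(ii) and (iii). The definitions give, for $t'\ge t>0$,
\begin{equation}
(t'/t)^{\min(\alpha,1/2)}\le Q_n^\pm(t')/Q_n^\pm(t)\le(t'/t)^{1+\alpha}.\label{Q}
\end{equation}
Thus an error $o_\ell(Q_n^\pm)$ can be absorbed by an arbitrarily small change of $t$. We prove two statements which will also serve for Theorem \ref{th2}. The first is
\begin{equation}
\PP\Big(\max_{\cB_n}\,(\pm\Delta_{n',k'})>Q_n^\pm(t)\Big)\le e^{-(t+o(1))\ell}.\label{upper}
\end{equation}
For the second, let $N=Y_n(u_2)$ and
\begin{align*}
\mathcal A_n^+(t)&:=\{N\in\cI_n,\ S_n+b_n\cU_N>Q_n^+(t)\},\\
\mathcal A_n^-(t)&:=\{N\in\cI_n,\ W_N\le D^2,\ c_n\cV_N-S_n>Q_n^-(t)\}.
\end{align*}
We claim that
\begin{equation}
\PP(\mathcal A_n^\pm(t))\ge e^{-(t+o(1))\ell},\quad\text{and}\quad\pm\Delta_{n,k}\ge Q_n^\pm(t)-o_\ell(Q_n^\pm)\ \text{ on }\mathcal A_n^\pm(t).\label{lower}
\end{equation}
In view of (\ref{Q}), these two statements imply (ii) and (iii).\medskip

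\noindent\textbf{The upper tail.} Under $[C]$, both $R_n$ and $c_n\max_{\cI_n}\cV_N$ are $o_\ell(Q_n^+)$. For $\alpha>1/2$, this follows from $Q_n^+\ge\sigma_Ka_n$ and (\ref{scales}). For $\alpha=1/2$, we have $b_n=\ell\rho^{1/2+o(1)}$ and $\rho^{-2\epsilon}=o(\ell)$ if $\epsilon$ is small. For $\alpha<1/2$, we have $c_n=o(b_n)$. Consequently
\begin{equation}
\max_{\cB_n}\big|\Delta_{n',k'}-S_n-b_n\,\cU_{Y_{n'}(u_2)}\big|=o_\ell(Q_n^+).\label{plus}
\end{equation}
Let $\chi:=\max(S_n,0)^2/(2\sigma_K^2a_n^2)$, or $\chi:=0$ if $\alpha\le1/2$, and let $\chi':=\max_{\cI_n}(\cU_N/\omega_K)^{1/(1+\alpha)}$. These rv's are independent, and $\chi+\chi'$ has a unit tail by Lemmas \ref{lem2} and \ref{lem4}. Since $S_n+b_n\max_{\cI_n}\cU_N\le Q_n^+(\chi+\chi')$, we obtain (\ref{upper}).

Now let $\alpha>1/2$, let $\theta_n$ attain the maximum in $Q_n^+(t)$, and fix $\epsilon>0$. The $\mathcal F$-measurable event $\{\chi>\theta_n+\epsilon,\ N\in\cI_n\}$ has probability $e^{-(\theta_n+\epsilon+o(1))\ell}$. On it, the conditional probability given $\mathcal F$ that $\cU_N>\omega_K(t-\theta_n+\epsilon)^{1+\alpha}$ is $e^{-(t-\theta_n+\epsilon+o(1))\ell}$. The two events together imply $\mathcal A_n^+(t)$. Letting $\epsilon\downarrow0$ and using (\ref{plus}), we get (\ref{lower}). For $\alpha\le1/2$, Lemma \ref{lem4}(b) and (\ref{plus}) give it directly.\medskip

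\noindent\textbf{The lower tail.} By (\ref{rep}) and $\cU_N\ge0$, uniformly over $\cB_n$,
\[
-\Delta_{n',k'}\le c_n\cV_N-S_n+o_\ell(Q_n^-).
\]
The reverse inequality holds on $\{W_N\le D^2\}$, because there $b_n\cU_N\le Cr_n^\beta D^{\alpha+2}=o(c_n)=o(Q_n^-)$. If $\alpha>1/2$, then $0\le c_n\cV_N=o(a_n)$, and $\PP(W_N\le D^2\mid\mathcal F)\ge1-C/D^2$ on $\{N\in\cI_n\}$. So (\ref{upper}) and (\ref{lower}) follow from Lemma \ref{lem2}(a). If $\alpha<1/2$, then $S_n=0$ and they follow from Lemma \ref{lem4}(c).\qed

\subsection{Proof of Theorem \ref{th2}}

\textbf{Upper bounds.} Let $n_j:=\lfloor\exp(j/\log j)\rfloor$, so that $n_{j+1}/n_j\to1$ and $\log\log n_j\sim\log j$. By (\ref{reg}), the pairs $(n,k_n)$ with $n_j\le n\le n_{j+1}$ lie in $\cB_{n_j}$ for a suitable null sequence $\iota$. By regular variation, $Q_n^\pm/Q_{n_j}^\pm\to1$ uniformly over these $n$. For $t>1$ the bound (\ref{upper}) is $j^{-t+o(1)}$, which is summable. The Borel-Cantelli lemma and (\ref{Q}) give $\limsup\pm\Delta_{n,k}/Q_n^\pm\le1$ a.s.

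If $\alpha<1/2$ and $\ell=o(\log k)$, then $b_n=o(c_n)$. By (\ref{rep}), $\max_{\cB_n}\Delta_{n',k'}\le o_\ell(c_n)$, and the same blocks give $\limsup\Delta_{n,k}/Q_n^-\le0$ a.s. The last assertion of the theorem therefore follows from the one on the limit inferior.

These blocks also show that $Z_{n-k:n}/h\to1$ a.s. Together with (\ref{bias}) and the first assertion of Proposition \ref{prop}, this justifies Remark \ref{rembias}.\medskip

\noindent\textbf{Lower bounds.} Now let $n_j:=j^{3j}$, so that $n_{j-1}/n_j\le j^{-3}$ and again $\log\log n_j\sim\log j$. On an enlarged probability space, form the $j$-th \emph{renewed sample} from the first $n_j$ observations by replacing the first $n_{j-1}$ with independent copies, new copies being used for each $j$. The renewed samples are independent, and each has the law of the original one. For $t<1$, (\ref{lower}) and the second Borel-Cantelli lemma show that a.s. infinitely many of them belong to $\mathcal A_{n_j}^\pm(t)$.

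The probability that a removed or an inserted observation lies above $u_2$ is at most $2mj^{-3}$, which is summable. So a.s., for large $j$, the two samples have the same $N$, $W_N$, $\cU_N$ and $\cV_N$. Their values of $S_{n_j}$ differ by $o_\ell(a_{n_j})$ by Lemma \ref{lem2}(a), and they coincide if $\alpha\le1/2$. Along $n_j$, every term $o_\ell(Q^\pm_{n_j})$ is a.s. $o(Q^\pm_{n_j})$. The inequalities which gave the second part of (\ref{lower}), applied to the original sample, now show that $\pm\Delta_{n_j,k_{n_j}}\ge(1-o(1))Q_{n_j}^\pm(t)$ infinitely often. We let $t\uparrow1$ and use (\ref{Q}).\qed

\subsection{Proof of the corollaries}

\textbf{Corollary \ref{cor1}.} For (i), take $\ell=k^{\alpha/(1+\alpha)}$. Then $[C]$ holds, $a_n\to0$ and $b_n\to1$, so $Q_n^+(t)\to\omega_Kt^{1+\alpha}$. By Proposition \ref{prop}, $\Gamma_K(Z_{n-k:n})-\gamma_1=o_\ell(1)$. Theorem \ref{th1}(ii) gives the result.

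For $\alpha>1/2$, the substitution $\theta=s^2$ gives
\begin{equation}
\frac{Q_n^+}{\sqrt2\sigma_Ka_n}=\max_{0\le s\le1}\{s+v_n(1-s^2)^{1+\alpha}\},\qquad v_n\sim\frac{\omega_K}{\sqrt2\sigma_K}\Big(\frac k{\ell^{\alpha^*}}\Big)^{1/2-\alpha}.\label{ratio}
\end{equation}
The maximum is a continuous non-decreasing function of $v_n$, at least $\max(1,v_n)$. It equals $1$ if and only if $v_n(1-s)^\alpha(1+s)^{1+\alpha}\le1$ on $[0,1)$. The left side is largest at $s=1/(1+2\alpha)$, where it equals $v_n(2\alpha)^\alpha(2+2\alpha)^{1+\alpha}/(1+2\alpha)^{1+2\alpha}$. Hence the ratio (\ref{ratio}) tends to $1$ if and only if $\liminf k/\ell^{\alpha^*}\ge c^*$. Part (iii) now follows from Theorem \ref{th2}.

For (ii), take $\ell=x_n^2/2$. The lower tail is given by Theorem \ref{th1}(iii). If the ratio (\ref{ratio}) tends to $1$, the upper tail is given by Theorem \ref{th1}(ii) and (\ref{Q}). Otherwise there is $t<1$ such that $\sqrt2\sigma_Ka_n\le Q_n^+(t)$ along a subsequence. There the probability is at least $e^{-(t+o(1))\ell}$, and the equivalence with $-x_n^2/2$ fails.\medskip

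\noindent\textbf{Corollary \ref{cor2}.} (i) Note that $b_n\to0$ forces $k/\ell\to\infty$. Take $n_j=\lfloor\exp(j/\log j)\rfloor$, and let $\mathcal K_j$ be the set of integers lying in $[k_n,\overline k_n]$ for some $n\in[n_j,n_{j+1}]$. We can choose $O(j)$ centres in $\mathcal K_j$ such that each of its elements is within a factor $1+1/\log j$ of a centre.

Select any one centre $k^{(j)}$ for each $j$, and apply Proposition \ref{prop} to the triples $(n_j,k^{(j)},\log\log n_j)$, with $\iota=C/\log j$. Since $r_n$ is non-increasing in $k$ and $\overline F\circ U_H$ varies regularly, the scale $b$ of these triples tends to zero. Every term of (\ref{rep}) is then $o_\ell(1)$. So, for $\epsilon>0$ and large $j$,
\[
\PP\Big(\max_{\cB_{n_j}}|\hg(n',k')-\gamma_1|>\epsilon\Big)\le j^{-3}.
\]
Selecting for each $j$ the centre with the largest probability shows that this bound holds for all centres at once. As $\sum j\cdot j^{-3}<\infty$, the Borel-Cantelli lemma proves (i).

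(ii) Under (\ref{power}), $b_n\sim\ell^{1+\alpha}k^{-\alpha}$, so sufficiency follows from (i). Conversely, suppose that $k_n\le C(\log\log n)^{1+1/\alpha}$ for infinitely many $n$. Let $n_j=j^{3j}$ and
\[
\mathcal J:=\{j:k_{n_j}\le2C(\log j)^{1+1/\alpha}\}.
\]
If one of these $n$ lies in $[n_i,n_{i+1})$ with $i$ large, the monotonicity of $k$ puts every $j\in[i/2,i]$ in $\mathcal J$. Hence $\sum_{j\in\mathcal J}j^{-1/2}=\infty$. By Corollary \ref{cor1}(i), there is $x>0$ such that
\[
\PP(\hg(n_j,k_{n_j})>\gamma_1+x)\ge j^{-1/2}\quad\text{for all large }j\in\mathcal J .
\]
So a.s. the estimator exceeds $\gamma_1+x$ for infinitely many renewed samples with $j\in\mathcal J$.

The renewed and the original estimates agree unless a removed or an inserted observation is among the $k_{n_j}+1$ largest of its sample. By exchangeability, this has probability at most $2(k_{n_j}+1)j^{-3}$, which is summable over $\mathcal J$. Therefore $\limsup\hg\ge\gamma_1+x$ a.s.\medskip

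\noindent\textbf{Corollary \ref{cor3}.} Take $\ell=\log\log n$ and $(n',k')\in\cB_n$. W.o.p. the deleted indices $i<\log\log n'$ are all smaller than $N$, and they include all $i<J=\lceil\ell/D\rceil$. The proof of Proposition \ref{prop} thus applies to $\widetilde\gamma_{1,K}$, with $w_i$ replaced by $0$ at the deleted indices. Then $W_N\le\xi_J\le D^2$ w.o.p., uniformly over $\cI_n$, and still $0\le\cV_N\le\kappa\gamma D^\alpha$. By (\ref{scales}), the two middle terms of (\ref{rep}) are at most $\rho^{\alpha-o(1)}$.

The proof of Corollary \ref{cor2}(i) therefore needs only $k/\ell\to\infty$. If $\alpha>1/2$, the centred estimator equals $S_n+o_\ell(a_n)$ uniformly over $\cB_n$. The proof of Theorem \ref{th2} then applies with both envelopes equal to $\sigma_Ka_n\sqrt{2t}$ and with the events $\{\pm S_n>\sigma_Ka_n\sqrt{2t}\}$ in place of $\mathcal A_n^\pm(t)$, whose probabilities are given by Lemma \ref{lem2}(a).\qed

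\begin{thebibliography}{99}
\bibitem{BWW} Beirlant, J., Worms, J. and Worms, R. (2019). Estimation of the extreme value index in a censorship framework: asymptotic and finite sample behavior. \textit{J. Statist. Plann. Inference} \textbf{202}, 31--56.
\bibitem{BR} Bladt, M. and Rodionov, I. (2023). Censored extreme value estimation. arXiv:2312.10499.
\bibitem{Ch} Cheng, S. (1992). Large deviation theorem for Hill's estimator. \textit{Acta Math. Sinica (N.S.)} \textbf{8}, 243--254.
\bibitem{CDM} Cs\"org\H{o}, S., Deheuvels, P. and Mason, D. (1985). Kernel estimates of the tail index of a distribution. \textit{Ann. Statist.} \textbf{13}, 1050--1077.
\bibitem{DHM} Deheuvels, P., Haeusler, E. and Mason, D.M. (1988). Almost sure convergence of the Hill estimator. \textit{Math. Proc. Cambridge Philos. Soc.} \textbf{104}, 371--381.
\bibitem{DG} Delafosse, E. and Guillou, A. (2002). Almost sure convergence of a tail index estimator in the presence of censoring. \textit{C. R. Math. Acad. Sci. Paris} \textbf{335}, 375--380.
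\bibitem{DZ} Dembo, A. and Zeitouni, O. (1998). \textit{Large Deviations Techniques and Applications}, 2nd ed. Springer.
\bibitem{EFG} Einmahl, J.H.J., Fils-Villetard, A. and Guillou, A. (2008). Statistics of extremes under random censoring. \textit{Bernoulli} \textbf{14}, 207--227.
\bibitem{GZ} Gao, F. and Zhao, X. (2011). Delta method in large deviations and moderate deviations for estimators. \textit{Ann. Statist.} \textbf{39}, 1211--1240.
\bibitem{GPZ} G\"osgens, M., van Parys, B.P.G. and Zwart, B. (2026). Large and moderate deviations for conservative tail-index estimation. arXiv:2609.31127.
\bibitem{GNM} Guesmia, N.E., Necir, A. and Meraghni, D. (2025). Nelson-Aalen kernel estimator to the tail index of right censored Pareto-type data. arXiv:2505.09152.
\bibitem{HF} de Haan, L. and Ferreira, A. (2006). \textit{Extreme Value Theory: An Introduction}. Springer.
\bibitem{Hill} Hill, B.M. (1975). A simple general approach to inference about the tail of a distribution. \textit{Ann. Statist.} \textbf{3}, 1163--1174.
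\bibitem{MNS} Meraghni, D., Necir, A. and Soltane, L. (2025). Nelson-Aalen tail product-limit process and extreme value index estimation under random censorship. \textit{Sankhya A}.
\bibitem{NGM} Necir, A., Guesmia, N.E. and Meraghni, D. (2026). Weighted and truncated tail index estimation under random censoring: a unified full-range framework. arXiv:2605.13650.
\bibitem{NS} Necir, A. and Soltane, L. (2021). Kernel estimation for the tail index of a right-censored Pareto-type distribution. arXiv:2110.07459.
\bibitem{SW} Shorack, G.R. and Wellner, J.A. (1986). \textit{Empirical Processes with Applications to Statistics}. Wiley.
\bibitem{WW} Worms, J. and Worms, R. (2014). New estimators of the extreme value index under random right censoring, for heavy-tailed distributions. \textit{Extremes} \textbf{17}, 337--358.
\bibitem{ZLPP} Zhang, Y., Liu, J., Pan, Z. and Politis, D.N. (2018). $L_p$ and almost sure convergence of estimation on heavy tail index under random censoring. arXiv:1808.08320.
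\end{thebibliography}

\end{document}
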